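\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Qb}{{\mathbb{Q}}}

\begin{document}
\title{Nonparametric estimation for ergodic processes through noisy channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi showed that some ergodic processes can be estimated from one sample path with prescribed accuracy and others cannot. We ask whether noise in the observations moves this boundary, and show that it does not, provided the channel leaves the process identifiable in the limit. This covers the binary symmetric, erasure and deletion channels. The reason is that one noisy path can be converted, without knowledge of the process, into an infinite path that has exactly the clean distribution with probability $1-\epsilon$. For the binary symmetric channel with crossover probability $\delta$, the number of noisy symbols needed for the first $n$ clean ones is $(1+(1-2\delta)^{-2})^n$, up to polynomial factors.
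\end{abstract}
\begin{IEEEkeywords}
ergodic process, nonparametric estimation, noisy channel, universal simulation, computable function.
\end{IEEEkeywords}

\section{Introduction}
Let $P$ be the distribution of a stationary binary process $X_1,X_2,\ldots$. We study the estimation of $P$ with prescribed accuracy when the process is seen only through a known channel. Write $S$ for the set of binary words, $\Omega$ for the set of binary sequences, and $T$ for the shift. The cylinder of a word $x$ is $\Delta(x)$, its length is $|x|$, and $P(x):=P(\Delta(x))$. The integral of a function $g$ is written $P(g)$. Ergodic processes are always stationary.

Following Takahashi \cite{tak1,tak2}, an \emph{estimator} is a partial rational-valued function $f(x,k,y)$ of $x\in S$, $k\in\Nb$ and an observed word $y$, whose value, once defined, is the same for all extensions of $y$. It therefore acts on infinite sequences, and its sample size is a stopping time. Put
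\begin{multline*}
A(f,P):=\{\eta\mid \forall x,k\ \ f(x,k,\eta)\text{ is defined and}\\
|P(x)-f(x,k,\eta)|<1/k\}.
\end{multline*}
Then $f$ \emph{estimates} $P$ if $P(A(f,P))>0$, and $P$ is \emph{effectively estimated} if some partial computable $f$ estimates it.

Takahashi proved that no countable set of estimators estimates all ergodic processes. He also constructed effectively estimated processes whose ergodic averages converge arbitrarily slowly. His estimator for these reads the exact lengths of runs of zeros in the order of their first appearance \cite[Sec.~IV]{tak2}, and any noise ruins this information. So we ask: \emph{can noise turn an effectively estimated process into one that is not?} We show that it cannot, unless the noise already prevents identification from infinitely many data.

Let $\Omega'$ be the set of sequences over a finite alphabet. A \emph{channel} $W$ from $\Omega$ to $\Omega'$ is a family of probabilities $W(\omega,\cdot)$ on $\Omega'$ such that each function $\omega\mapsto W(\omega,\Delta(y))$ is continuous. It is \emph{computable} if these functions are uniformly computable. It need not be stationary or memoryless. The output distribution is $WP:=\int W(\omega,\cdot)\,dP$, and $f$ estimates $P$ \emph{through} $W$ if $WP(A(f,P))>0$. We call $W$ \emph{identifiable} if there is a Borel map $\Gamma:\Omega'\to[0,1]^S$ such that $\Gamma=P$, $WP$-a.s., for every ergodic $P$.

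A \emph{simulator} is a channel $R$ from $\Omega'$ to $\Omega$ such that $R(\eta,\Delta(x))$ depends only on the first $N(|x|)$ symbols of $\eta$. The function $N$ is its \emph{window}. Thus a simulator is a randomized procedure that writes its $n$th symbol after reading $N(n)$ symbols.

\begin{theorem}\label{th1}
For a channel $W$ the following are equivalent.

(i) $W$ is identifiable.

(ii) If $P,P'$ are stationary and mutually singular, then $WP,WP'$ are mutually singular.

(iii) For every $\epsilon\in(0,1)$ there is a simulator $R$ such that, as measures on $\Omega$,
\begin{equation}\label{dom}
RWP\geq(1-\epsilon)P\quad\text{for all stationary }P.
\end{equation}

(iv) For every estimator $f$ and $\epsilon>0$ there is an estimator $f'$ such that for all ergodic $P$,
\[
WP(A(f',P)^c)\leq 2P(A(f,P)^c)+\epsilon .
\]
If $W$ is identifiable and computable, $R$ can be chosen computable.
\end{theorem}

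By (\ref{dom}), the whole infinite output of $R$ is within $\epsilon$ of $P$ in total variation. The simulator cannot work by first estimating $P$, since it also works for the processes that Takahashi showed cannot be estimated.

\begin{corollary}\label{cor1}
Let $W$ be identifiable. A class of ergodic processes is estimated by a countable set of estimators iff it is estimated through $W$ by a countable set of estimators. If $W$ is also computable, an ergodic process is effectively estimated iff it is effectively estimated through $W$.
\end{corollary}

\begin{theorem}\label{th2}
(a) A memoryless channel is identifiable if its two input symbols have different output distributions.

(b) The channel that deletes each symbol independently with probability $\delta<1$, leaving no mark, is identifiable.

(c) The channel that erases all positions outside a fixed set $J\subseteq\Nb$ is identifiable iff $J$ contains arbitrarily long intervals.
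\end{theorem}

Noise therefore affects only the sample size. For the binary symmetric channel we give an explicit simulator and show that its window has the best exponential rate.

\begin{theorem}\label{th3}
Let $W$ be the binary symmetric channel with crossover probability $\delta\in(0,1/2)$, let $0<\epsilon<1/4$, and put
\[
\Lambda:=1+(1-2\delta)^{-2}.
\]
There are $c,C>0$, depending only on $\delta$ and $\epsilon$, such that some simulator satisfying (\ref{dom}) has $N(n)\leq Cn^4\Lambda^n$ for all $n\geq1$, and every simulator satisfying (\ref{dom}) has $N(n)\geq cn^{-4}\Lambda^n$ for all large $n$.
\end{theorem}

The proof of Theorem~\ref{th1} gives two further invariance properties. For a subshift $Z\subseteq\Omega$, let $M(Z)$ be the set of stationary probabilities on $Z$, with the weak topology.

\begin{corollary}\label{cor2}
(a) An ergodic process is effectively estimated iff its time reversal is.

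(b) Let $\Psi:M(Z)\to M(Z')$ be an affine homeomorphism. A class $\mathcal C$ of ergodic processes on $Z$ is estimated by a countable set of estimators iff $\Psi(\mathcal C)$ is.
\end{corollary}

\begin{remark}
One cannot take $\epsilon=0$ for the binary symmetric channel. If $P$ is concentrated on $000\cdots$, then $WP$ has full support, so $RWP=P$ forces $R(\cdot,\Delta(1))\equiv0$. Note also that $\Lambda\to2$ as $\delta\to0$, although $N(n)=n$ suffices for $\delta=0$. The lower bound in Theorem~\ref{th3} uses (\ref{dom}). We do not know the best rate if only total variation distance $\epsilon$ is required.
\end{remark}

\begin{remark}
The closest earlier work is \cite{tak1,tak2}, which treats clean observations. Universal denoising \cite{dude} minimizes the average loss in guessing the input symbols, and its output need not have a distribution near $P$. Our simulator reproduces the distribution and does not try to recover the input. Universal simulation \cite{mw} starts from clean data in a parametric family. Population recovery \cite{psw} estimates a distribution on words of fixed length from independent noisy samples, so that a uniform convergence rate is available. For ergodic processes there is no such rate \cite{shields}.
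\end{remark}

\begin{remark}
Several of our tools are classical. The minimax step in Lemma~\ref{split} follows the randomization criterion for comparing experiments \cite{lecam}. The lemma itself is a form of the Riesz decomposition property of a simplex; compare the treatment of clopen sets in \cite{gw}. Lemma~\ref{vote} is the majority argument of de~Leeuw et al.~\cite{leeuw}. The unbiased inverse of a memoryless channel is standard, see \cite{dude,psw}.
\end{remark}

\section{Splitting and voting}
Call a function on $\Omega'$ \emph{local} if it is rational-valued and depends on finitely many coordinates. In the next two lemmas $Z$ is a subshift and $W$ satisfies (ii). We use the minimax theorem \cite{sion} in the following form. If $K,H$ are convex subsets of topological vector spaces, $K$ is compact, and $L$ is continuous and affine in each variable, then $\min_K\sup_HL=\sup_H\min_KL$.

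\begin{lemma}\label{split}
Let $a_0,a_1\geq0$ be continuous affine functions on $M(Z)$. Let $g\geq0$ be local, with $WP(g)>a_0(P)+a_1(P)$ on $M(Z)$. Then $g=g_0+g_1$ with $g_i\geq0$ local and $WP(g_i)>a_i(P)$ on $M(Z)$.
\end{lemma}
\begin{IEEEproof}
By compactness there is $\gamma>0$ such that $b_i:=a_i+\gamma$ satisfy $WP(g)\geq b_0(P)+b_1(P)$. Extend $W,b_0,b_1$ by homogeneity to all finite invariant measures on $Z$. The extensions are additive. Let $K$ be the compact convex set of pairs $\mu=(\mu_0,\mu_1)$ of such measures with total mass one. Let $H$ be the set of continuous $h:\Omega'\to[0,1]$, and put
\[
L(\mu,h):=W\mu_0(gh)+W\mu_1(g(1-h))-b_0(\mu_0)-b_1(\mu_1).
\]

Fix $\mu$ and let $\nu:=\mu_0\wedge\mu_1$. The image of $\nu$ under $T$ lies below both $\mu_i$ and has the same mass as $\nu$, so $\nu$ is invariant. Hence $\mu_i=\nu+\nu_i$, where $\nu_0,\nu_1$ are invariant and mutually singular. By (ii), some Borel set carries $W\nu_0$ and is null for $W\nu_1$. Approximating its indicator by $h\in H$ in $L^1(W\nu_0+W\nu_1)$, we get
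\[
\sup_hL(\mu,h)\geq W\bar\mu(g)-b_0(\mu_0)-b_1(\mu_1),
\]
where $\bar\mu:=\nu+\nu_0+\nu_1$. This is nonnegative, because $W\bar\mu(g)\geq b_0(\bar\mu)+b_1(\bar\mu)$ and $b_i(\bar\mu)\geq b_i(\mu_i)$.

By the minimax theorem, some $h$ has $\min_\mu L(\mu,h)>-\gamma$. By uniform approximation we may take $h$ local. Put $g_0:=gh$, $g_1:=g(1-h)$, and evaluate $L$ at $(P,0)$ and $(0,P)$.
\end{IEEEproof}

\begin{lemma}\label{lift}
Let $\Psi$ be a continuous affine map from $M(Z)$ to the probabilities on $\Omega$, and let $\epsilon\in(0,1)$. There is a simulator $R$ with $RWP\geq(1-\epsilon)\Psi P$ for all $P\in M(Z)$. If $Z=\Omega$, $W$ is computable, and $\Psi$ is the identity or time reversal, then $R$ can be chosen computable.
\end{lemma}
\begin{IEEEproof}
Decreasing $\epsilon$, assume it is rational. Start with $g_x=1$ for the empty word. Repeated use of Lemma~\ref{split}, with $a_i(P)=(1-\epsilon)\Psi P(xi)$, gives local $g_x\geq0$ such that $g_x=g_{x0}+g_{x1}$ and
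\begin{equation}\label{strict}
WP(g_x)>(1-\epsilon)\Psi P(x)\quad\text{for all }P\in M(Z).
\end{equation}
Then $R(\eta,\Delta(x)):=g_x(\eta)$ is a simulator. The required inequality holds on cylinders, hence on Borel sets.

In the computable case, (\ref{strict}) says that $P(u)>0$ for all stationary $P$, where $u$ is a continuous function on $\Omega$ computable from $g_x$ and $x$. This holds iff $\min_\omega\sum_{j<m}u(T^j\omega)>0$ for some $m$. Indeed, if all these minima are nonpositive, a weak limit of the empirical measures of minimizers is stationary and has $P(u)\leq0$; the converse follows by integration. So (\ref{strict}) is semi-decidable, and each splitting is found by exhaustive search.
\end{IEEEproof}

\begin{lemma}\label{vote}
Let $V$ be a channel and $f$ an estimator reading its output. For each output word $v$ there is an estimator $f_v$ reading its input such that, for all $P$, we have $\xi\in A(f_v,P)$ whenever
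\begin{equation}\label{major}
V(\xi,A(f,P)\cap\Delta(v))>\tfrac12V(\xi,\Delta(v)).
\end{equation}
If $Q$ is a probability with $VQ(A(f,P))>0$, then $Q(A(f_v,P))>0$ for some $v$. If $V$ and $f$ are computable, so is $f_v$.
\end{lemma}
\begin{IEEEproof}
Fix $x,k$. For $q\in\Qb$, let $O_q$ be the open set of $\zeta\in\Delta(v)$ such that $f(x,3k,\zeta)$ is defined and differs from $q$ by less than $2/(3k)$. The set
\[
U_q:=\{\xi\mid V(\xi,O_q)>\tfrac12V(\xi,\Delta(v))\}
\]
is open, and uniformly effectively open in the computable case. List pairs $(y,q)$ so that each $U_q$ is the union of the corresponding cylinders $\Delta(y)$. The estimator $f_v$ goes through this list, reading symbols as needed, and returns the $q$ of the first pair with $\xi\in\Delta(y)$.

Assume (\ref{major}). If $|q-P(x)|<1/(3k)$, then $O_q\supseteq A(f,P)\cap\Delta(v)$, so $\xi\in U_q$ and $f_v$ halts. If $\xi\in U_q$, then $O_q$ meets $A(f,P)$, so $|q-P(x)|<1/k$. This proves the first claim.

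If $V(\xi,A(f,P))>0$, martingale convergence gives a word $v$ satisfying (\ref{major}). There are countably many words, so the second claim follows.
\end{IEEEproof}

\section{Proof of Theorem \ref{th1} and the corollaries}
Let $P,P'$ be stationary and mutually singular. Their ergodic decompositions $\lambda,\lambda'$ are mutually singular, since a common part of these would give a common part of $P,P'$. Fix a Borel set $\mathcal K$ of ergodic processes with $\lambda(\mathcal K)=1$ and $\lambda'(\mathcal K)=0$. We use this notation in both implications ending in (ii).

(i)$\Rightarrow$(ii). The set $\Gamma^{-1}(\mathcal K)$ has $WP$-measure one and $WP'$-measure zero.

(ii)$\Rightarrow$(iii). This and the computability claim are Lemma~\ref{lift} with $\Psi$ the identity.

(iii)$\Rightarrow$(i). Let $R_j$ satisfy (\ref{dom}) with $\epsilon=2^{-j}$. Let $\Gamma_j(\eta)(x)$ be the least median, under $R_j(\eta,\cdot)$, of the upper frequency of $x$. For ergodic $Q$, the ergodic theorem and Markov's inequality give $WQ(\Gamma_j\neq Q)\leq2^{1-j}$. By the Borel--Cantelli lemma, $\Gamma:=\limsup_j\Gamma_j$ works.

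(iii)$\Rightarrow$(iv). Take $R$ for $\epsilon/2$. For ergodic $Q$ and $A=A(f,Q)$ we have $RWQ(A^c)\leq Q(A^c)+\epsilon/2$. Hence $R(\eta,A)>1/2$ outside a set of $WQ$-measure at most $2Q(A^c)+\epsilon$. Apply Lemma~\ref{vote} with $V=R$ and $v$ empty.

(iv)$\Rightarrow$(ii). Choose $\epsilon_{x,k}>0$ with sum $\epsilon$. Let $f(x,k,\cdot)$ be the empirical frequency of $x$ in a sample of fixed length $n(x,k)$. By the ergodic theorem and dominated convergence, this length can be chosen so that the probability of an error of $1/k$ or more, integrated over $\lambda+\lambda'$, is below $\epsilon_{x,k}$. Take $f'$ from (iv). Its failure probability, averaged over $\lambda$ or over $\lambda'$, is at most $3\epsilon$. Let $B$ be the Borel set where $(\lim_kf'(x,k,\eta))_{x\in S}$ exists and belongs to $\mathcal K$. Then $WP(B)\geq1-3\epsilon$ and $WP'(B)\leq3\epsilon$. Since $\epsilon$ is arbitrary, (ii) follows. \hfill$\blacksquare$

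\medskip
For Corollary~\ref{cor1}, take $R$ with $\epsilon=1/2$. Apply Lemma~\ref{vote} with $(V,Q)=(R,WP)$ in one direction and with $(V,Q)=(W,P)$ in the other.

For Corollary~\ref{cor2}, apply Lemma~\ref{lift} to the identity channel, and then Lemma~\ref{vote} with $V=R$. If $f$ estimates $\Psi P$, then $P(A(f_v,\Psi P))>0$ for some $v$. In (a), reversing the word $x$ turns an estimate of $\Psi P$ into one of $P$. In (b), $\Psi^{-1}$ is uniformly continuous, so $P(x)$ is determined to accuracy $1/k$ by finitely many correct answers about $\Psi P$, with the questions depending only on $x,k$. The converses hold by symmetry. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th2}}
Write $Y$ for the output. Recall that the product of an ergodic process and an independent i.i.d.\ process is ergodic.

(a) Two different probability vectors are linearly independent. So there are functions $u_0,u_1$ on the output alphabet with $E[u_a(Y_t)\mid X]=I_{X_t=a}$. For ergodic $P$, the time averages of $\prod_iu_{x_i}(Y_{t+i-1})$ converge a.s.\ to $P(x)$.

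(b) Let $W_s$ be the channel with deletion probability $s$, and let $P$ be ergodic. The retained positions have density $1-\delta$. Those from which the retained symbols spell $x$ have density $(1-\delta)W_\delta P(x)$. Hence the word frequencies of $Y$ converge a.s.\ to $W_\delta P$.

For stationary $P$ and $|x|=n\geq1$,
\[
W_sP(x)=(1-s)^n\!\!\sum_{1\leq t_1<\cdots<t_n}\!\!s^{t_n-n}P(X_{t_1}\cdots X_{t_n}=x).
\]
This is analytic in $|s|<1$ and equals $P(x)$ at $s=0$. Its values on $[\delta,1)$ are determined by $W_\delta P$, by deleting further symbols. So $P\mapsto W_\delta P$ is injective. It is continuous on the compact set $M(\Omega)$, so its inverse is continuous. Apply this inverse to the word frequencies of $Y$.

(c) Mutually singular stationary processes are distinguished with arbitrarily small error by the symbols in any sufficiently long interval. Thus (ii) holds if $J$ contains arbitrarily long intervals. Suppose instead that $J$ contains no interval of length $L$. Concatenate independent uniform words of length $L$ and even parity, with a uniform random phase. This process is ergodic. It differs from the fair coin process but has the same distribution on $J$. \hfill$\blacksquare$

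\section{Proof of Theorem \ref{th3}}
Put $\rho:=1-2\delta$, so that $\Lambda=1+\rho^{-2}>2$.

\subsection{Construction of the simulator}
For $|x|=n$ and $t\geq1$, define
\begin{gather*}
h_x(t):=\prod_{i=1}^n\frac{1+\rho^{-1}(-1)^{x_i+Y_{t+i-1}}}{2},\\
\theta_n:=\frac\epsilon2\Big(\frac2\Lambda\Big)^n,\qquad
\sigma_n:=\frac{\epsilon\,2^{-n}}{2(n+1)(n+2)},\\
D_x(t):=(1-\epsilon)\big(h_x(t)+\theta_nh_x(t)^2\big)+\frac{\epsilon\,2^{-n}}{2(n+1)}.
\end{gather*}
Then $E[h_x(t)\mid X]$ is the indicator that $x$ occurs in $X$ at $t$. Also $h_{x0}+h_{x1}=h_x$ and $h_{x0}^2+h_{x1}^2=(\Lambda/2)h_x^2$. It follows that $\theta_n|h_x|\leq1/2$, that $D_x\leq1$ for the empty word, and that
\begin{gather}
D_x=D_{x0}+D_{x1}+\sigma_n,\label{add}\\
E\,D_x(t)\geq(1-\epsilon)P(x)+\sigma_n.\label{mean}
\end{gather}
We regard $D_x(t)$ as a signed demand for the word $x$. A function of $t$ evaluated at a set of positions means its sum over that set.

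Let $c_n:=n/\theta_n$ and $\beta_n:=2(c_1+\cdots+c_n)$. Then $\beta_n/\sigma_n=O(n^3\Lambda^n)$. For $n\geq1$, let $N_n$ be the least power of two above $C_0n^4\Lambda^n$, with $C_0\geq1$ so large that
\begin{equation}\label{size}
\sigma_nN_n\geq\beta_n\ln(8N_n^2)\quad\text{for all }n\geq1.
\end{equation}
The intervals $(jN_n,(j+1)N_n]$, $j\geq0$, are the \emph{$n$-blocks}. Each $(n+1)$-block is a union of $n$-blocks.

We give each position a label in $\Omega$, one symbol per stage. Let $G_x(t)$ be the indicator that the label of $t$ begins with $x$.

\emph{Stage $n$.} Scan each $n$-block $(l,r]$ from right to left. If $t$ has current label $x$, append $0$ if
\[
G_{x0}((t,r])<D_{x0}([t,r]),
\]
and append $1$ otherwise.

The first $n$ symbols of the label of $t$ have the form $\ell_n(u,Y_tY_{t+1}\cdots)$, where $u=(t-1)\bmod N_n$ and $\ell_n$ reads at most $N_n+n$ symbols. Moreover $\ell_{n+1}(u,\eta)$ extends $\ell_n(u\bmod N_n,\eta)$. Hence
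\[
R(\eta,\Delta(z)):=\frac{\#\{0\leq u<N_n\mid\ell_n(u,\eta)=z\}}{N_n},\quad |z|=n,
\]
defines a simulator with window $N_n+n$. By stationarity of $Y$,
\begin{equation}\label{law}
RWP(z)=E\,G_z((0,N_n])/N_n.
\end{equation}

\subsection{Upper bound}
For $|z|=n$ and an $n$-block $B$, let $d_z(B)$ be the maximum of $(D_z-G_z)(I)$ over the initial segments $I$ of $B$. Here and below intervals may be empty.

\begin{lemma}\label{greedy}
Let $|x|=n-1$ and let $B$ be an $n$-block. Let $a$ be the maximum of $(D_{x0}+D_{x1}-G_x)(I)$ over the initial segments of $B$. Let $b$ be the maximum of $-D_{xi}(I)$ over $i\in\{0,1\}$ and all intervals $I\subseteq B$. Then $d_{xi}(B)\leq a+2b+1$ for $i=0,1$.
\end{lemma}
\begin{IEEEproof}
We may assume $B=(0,N]$. Put $V(t):=(D_{x0}-G_{x0})((t,N])$, so $V(N)=0$. If $s$ receives the label $x0$, then $V(s-1)>-1$. If it receives $x1$, then $V(s-1)\leq0$.

First, $V(t)\geq-b-1$ for all $t$. This is clear if no position in $(t,N]$ receives $x0$. Otherwise let $s$ be the least such position, and use $V(t)=V(s-1)+D_{x0}((t,s-1])$.

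Given $t$, let $u\geq t$ be least with $V(u)\leq0$. No position in $(t,u]$ receives $x1$. For $t=0$ this gives
\[
V(0)=V(u)+(D_{x0}-G_x)((0,u])\leq a+b.
\]
So for every $t$,
\[
(D_{x0}-G_{x0})((0,t])=V(0)-V(t)\leq a+2b+1.
\]
For every $t$ and its corresponding $u$, we also have
\begin{align*}
(D_{x1}-G_{x1})((0,t])&\leq(D_{x1}-G_{x1})((0,u])+b\\
&\leq a-(V(0)-V(u))+b,
\end{align*}
which is at most $a+2b+1$.
\end{IEEEproof}

Let $E_B$ be conditional expectation given $X$ and all symbols of $Y$ to the right of $B$.

\begin{lemma}\label{moment}
For $|z|=n\geq1$ and every $n$-block $B$,
\[
E_B\exp(d_z(B)/\beta_n)\leq8N_n^2.
\]
\end{lemma}
\begin{IEEEproof}
For $|w|\leq1/2$ we have $e^{-w-w^2}\leq1-w$. Apply this to $w=\theta_nh_z(t)$, whose mean given $X$ is nonnegative. Jensen's inequality for the power $1-\epsilon$ then yields
\[
E[e^{-\theta_nD_z(t)}\mid X]\leq1.
\]
Given $X$, the variables $D_z(t)$ with $t$ in one residue class modulo $n$ are independent. By convexity of the exponential, $E[e^{-D_z(I)/c_n}\mid X]\leq1$ for every interval $I$.

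Now let $I\subseteq B$. Fewer than $n$ terms of $D_z(I)$ involve symbols outside $B$, and each is at least $-1/(2\theta_n)$. Thus $E_Be^{-D_z(I)/c_n}\leq e^{1/2}<2$. Write $z=xi$ and take $a,b$ from Lemma~\ref{greedy}. There are at most $N_n^2$ intervals in $B$, and $c_n\geq1$, so
\begin{equation}\label{bb}
E_B\exp\big((2b+1)/(2c_n)\big)\leq8N_n^2.
\end{equation}

For $n=1$ we have $a=0$, and (\ref{bb}) proves the lemma. For $n>1$, let $B_1,\ldots,B_K$ be the $(n-1)$-blocks in $B$, from left to right. By (\ref{add}),
\[
a\leq\max_{j\leq K}\Big\{d_x(B_j)+\sum_{l<j}\big(d_x(B_l)-\sigma_{n-1}N_{n-1}\big)\Big\}.
\]
The variable $d_x(B_l)$ involves no symbol to the left of $B_l$. Exponentiate, bound the maximum by the sum, and apply $E_{B_1},E_{B_2},\ldots$ in turn to each term. The induction hypothesis and (\ref{size}) give
\begin{equation}\label{aa}
E_B\exp(a/\beta_{n-1})\leq K\cdot8N_{n-1}^2\leq8N_n^2.
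\end{equation}
Since $\beta_n=\beta_{n-1}+2c_n$, the number $(a+2b+1)/\beta_n$ is a convex combination of the exponents in (\ref{bb}) and (\ref{aa}). Convexity and Lemma~\ref{greedy} finish the proof.
\end{IEEEproof}

By Jensen's inequality and (\ref{size}), $E\,d_z(B)\leq\sigma_nN_n$. With (\ref{mean}) this gives
\[
E\,G_z(B)\geq E\,D_z(B)-\sigma_nN_n\geq(1-\epsilon)N_nP(z).
\]
Now (\ref{dom}) follows from (\ref{law}).

\subsection{Lower bound}
For most words $x$ of length $n$, we construct a process that favors $x$ but looks like the fair coin after the noise. All $o(1)$ terms are uniform in $x$.

Call $x$ \emph{irregular} if, for each $1\leq s\leq n/2$, at least $n/8$ indices $i\leq n-s$ have $x_i\neq x_{i+s}$. For uniform $x$ and fixed $s$, these $n-s$ events are independent and have probability $1/2$. By Hoeffding's inequality, a fraction $1-o(1)$ of all words is irregular.

Fix an irregular $x$. Let $\tau:=(1-\rho^2)/(1+\rho^2)\in(0,1)$, and for $|z|=n$ put
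\[
\phi(z):=\prod_{i=1}^n\frac{1+\rho^{-2}(-1)^{x_i+z_i}}{\Lambda}=(-\tau)^{\mathrm{dist}(x,z)},
\]
where dist is Hamming distance. Under the fair coin measure $U$, each factor has mean $1/\Lambda$. Let $m:=\lfloor n/2\rfloor$ and $L:=n+m-1$, and for $|w|=L$ put
\[
F(w):=\sum_{t=0}^{m-1}\big(\phi(w_{t+1}\cdots w_{t+n})-\Lambda^{-n}\big).
\]
By irregularity, at most one of these $m$ subwords is at distance less than $n/16$ from $x$. So $F\geq-\tau-o(1)$, and for large $n$ the function $1+F$ is a probability density with respect to $U$. Let $P_x$ be the stationary process made of independent words with this density and a uniform random phase.

Given the phase, the positions $1,\ldots,n$ meet at most two of these words. The conditional probability of $x$ is $2^{-n}$ times the product, over those words, of $E_U[1+F\mid X_1\cdots X_n=x]$. Consider a term $\phi$ whose argument is displaced by $s$ from the positions $1,\ldots,n$. Its conditional mean is $1$ if $s=0$. In absolute value it is at most $\tau^{n/8}$ if $0<|s|\leq n/2$, and at most $\Lambda^{-n/2}$ if $|s|>n/2$. A term with $s=0$ occurs for exactly $m$ of the $L$ phases. Hence
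\begin{equation}\label{bump}
2^nP_x(x)=1+m/L+o(1)=4/3+o(1).
\end{equation}

After the channel, each word has density $1+\tilde F$, where $\tilde F$ is obtained by replacing $\phi$ with
\[
\tilde\phi(z):=\prod_{i=1}^n\frac{1+\rho^{-1}(-1)^{x_i+z_i}}{\Lambda}.
\]
We have $U(\tilde\phi^2)=\Lambda^{-n}$, and $|\tilde\phi|\leq((1+\rho^{-1})/\Lambda)^n$ is exponentially small. Thus $U(\tilde F)=0$ and $U(\tilde F^2)\leq n^2\Lambda^{-n}$. With $q:=n^2$, also $q|\tilde F|\leq1$ for large $n$. Therefore
\[
U((1+\tilde F)^q)\leq U(e^{q\tilde F})\leq1+q^2n^2\Lambda^{-n}.
\]

Let $R$ satisfy (\ref{dom}), and put $g_x:=R(\cdot,\Delta(x))\in[0,1]$. Given the phase, $g_x$ depends on at most $N(n)$ of the independent words. H\"older's inequality gives
\[
(1-\epsilon)P_x(x)\leq WP_x(g_x)\leq U(g_x)^{1-1/q}\,e^{N(n)n^4\Lambda^{-n}}.
\]
Since $\sum_{|x|=n}U(g_x)=1$, concavity gives $\sum_{|x|=n}U(g_x)^{1-1/q}\leq2^{n/q}=2^{1/n}$. Summing over irregular $x$ and using (\ref{bump}), we obtain
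\[
(1-\epsilon)\big(4/3-o(1)\big)\leq2^{1/n}\,e^{N(n)n^4\Lambda^{-n}}.
\]
As $\epsilon<1/4$, the left side has a limit greater than one. Hence $N(n)\geq cn^{-4}\Lambda^n$ for large $n$. \hfill$\blacksquare$

\end{document}
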